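\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\IR}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\setlist[enumerate]{label=(\roman*)}

\title{Resampling Given the Monotone Component:\\ Exact and Locally Optimal Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone decomposition suggests calibrating a test of monotonicity by resampling around the fitted increasing component. We show that this principle can give a Type I error arbitrarily close to one, and that it becomes valid if the component is held fixed instead. Given the isotonic fit, the cumulative residuals split into independent excursions. For every increasing mean, these are stochastically smaller than the excursions produced by a simple cyclic resampling. This holds at every sample size, in every exponential family with a log-concave carrier. The resulting test has no tuning parameter. In Gaussian regression it is also locally minimax for departures measured by partial sums: around each monotone function, its separation radius matches that of the best test that is told the function in advance, up to a universal constant and a term of the order of the largest single error. Both results extend to piecewise monotone hypotheses. We also obtain exact false discovery rate control for locating decreases, and a finite-sample test of unimodality of a density that adapts to the presence of shoulders.
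\end{abstract}

\section{Introduction}

Consider independent responses $y_1,\ldots,y_n$ observed at ordered design points, with means $f=(f_1,\ldots,f_n)$. We want to test whether $f$ is increasing, a word we always use in the weak sense. The main difficulty is the critical value. The null distribution of a test statistic depends on where $f$ is nearly flat, so a critical value computed at a constant mean can be too large by a power of $n$.

\citet{wang} fit $f$ as the sum of an increasing and a decreasing spline, and reject when the decreasing component is large. To let the critical value adapt to $f$, they bootstrap around the increasing component. Their evidence for the level and the power is numerical. This leaves a basic question: can the increasing component supply a critical value that is valid in finite samples and as good as if the null function were known?

We answer this question positively. The idea is to resample only among data sets that have the \emph{same} increasing component as the observed one. Theorem~\ref{thm:dom} shows that this calibrates a large class of statistics exactly, for Gaussian, binary and count responses. Theorem~\ref{thm:power} determines the local minimax separation radius around a monotone or piecewise monotone function, and shows that one test attains it around all such functions at once. Around a line, the radius in partial sums is $n^{1/3}(\log n)^{2/3}$. The same statistic with a fixed critical value needs $n^{1/2}$, and the conditional likelihood ratio test, which is also exact and free of tuning, needs at least $n^{2/3}$.

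Section~\ref{sec:md} studies the residuals of the decomposition, first for general and then for monotone functions. Section~\ref{sec:test} reviews earlier tests and constructs ours. Section~\ref{sec:power} treats power, Section~\ref{sec:app} applies the results to densities, and Section~\ref{sec:disc} lists limitations. The proofs are in the appendices.

\section{Monotone Decomposition and Its Residual Path}\label{sec:md}

An \emph{interval} is a set of consecutive indices $(a,b]=\{a+1,\ldots,b\}$, and we write $z(I)=\sum_{i\in I}z_i$. Let $Y_t=\sum_{i\le t}y_i$ for $0\le t\le n$, and let $U$ be the greatest convex minorant of $Y$. The increments $\hat u_i=U_i-U_{i-1}$ form the isotonic least squares fit. Its maximal intervals of constancy are called \emph{blocks}, and $\hat u_B$ is its value on the block $B$. The \emph{residual path} $R=Y-U$ is non-negative and vanishes at the ends of each block. Its maximum is the \emph{gap}
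\begin{equation}\label{eq:gap}
T(y)=\max_tR_t=\max_{a\le t\le b,\ a<b}L_{a,t,b}(y),\qquad
L_{a,t,b}(y)=Y_t-\frac{(b-t)Y_a+(t-a)Y_b}{b-a}.
\end{equation}
We call a measurable statistic $S$ \emph{residual-increasing} if $S(y)\le S(y')$ whenever $\hat u(y)=\hat u(y')$ and $R(y)\le R(y')$ pointwise. Examples are $T$ and all weighted $\ell_p$ norms of $R$, where the weights may depend on $\hat u$.

With B-splines of order one and one coefficient per observation, the decomposition of \citet{wang} is
\begin{equation}\label{eq:md}
\min\ \|y-\gamma^u-\gamma^d\|_2^2+\mu\|\gamma^u-\gamma^d\|_2^2
\quad\text{over increasing }\gamma^u\text{ and decreasing }\gamma^d .
\end{equation}
At this order, ordered coefficients are equivalent to monotonicity. For cubic splines they are not: the coefficients of $x^3$ are products of three consecutive knots, and they fail to increase when $0$ is interior to a knot interval. The residual path governs the decreasing component of \eqref{eq:md}.

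\begin{proposition}\label{prop:link}
Let $(\hat\gamma^u,\hat\gamma^d)$ solve \eqref{eq:md} with $\mu>0$.
\begin{enumerate}
\item Suppose $y$ is centered. Then $\hat\gamma^d$ is constant if and only if $R_t\le\frac{2\mu}{1+\mu}|U_t|$ for all $t$. In that case $\hat\gamma^u=\hat u/(1+\mu)$.
\item If $\mu\ge1$, the statistic of \citet{wang}, namely the sample variance of $\hat\gamma^d$, is residual-increasing.
\end{enumerate}
\end{proposition}

\subsection{Resampling Around the Fit: A Motivating Example}

In view of Proposition~\ref{prop:link}(i), consider resampling around a shrunken fit $\lambda\hat u$. Bootstraps are known to be inconsistent at the boundary of a parameter space \citep{andrews}. Here the failure can be complete, even if the noise law is known.

\begin{proposition}\label{prop:fail}
Fix $\alpha\in(0,1)$, $\lambda\in(0,1]$ and an even integer $m\ge2$. For $y\sim N(f,I_n)$, let
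$\tilde p=\bbP\{T(\lambda\hat u+\varepsilon^*)\ge T(y)\mid y\}$, where $\varepsilon^*\sim N(0,I_n)$ is independent of $y$. There is a sequence of increasing vectors $f$, with $n\to\infty$, along which
\[
\bbP_f(\tilde p\le\alpha)\longrightarrow1-(1-\alpha)^m .
\]
\end{proposition}

The fit has spurious jumps on the flat parts of $f$. A bootstrap that treats them as real produces residuals that are too small.

\subsection{General Functions}

\begin{assumption}\label{ass}
The $y_i$ are independent with densities $\exp\{\theta_iy-A(\theta_i)\}h(y)$ with respect to Lebesgue measure on $\IR$ or counting measure on $\mathbb Z$. The carrier $h$ is known and log-concave, and its support is an interval with more than one point.
\end{assumption}

This covers the Poisson and binomial families, the Gaussian family with known variance, and the gamma and negative binomial families with known shape at least one. The mean $f_i$ is a strictly increasing function of $\theta_i$.

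\begin{proposition}\label{prop:law}
Under Assumption~\ref{ass}, for any $f$, the paths $R^B=(R_t)_{a<t<b}$ on the blocks $B=(a,b]$ are conditionally independent given $\hat u$. The conditional density of $R^B$ is proportional to
\begin{equation}\label{eq:tilt}
q_B(r)\exp\Big\{-\sum_{a<t<b}(\theta_{t+1}-\theta_t)r_t\Big\},\qquad
q_B(r)\propto\prod_{i\in B}h(\hat u_B+r_i-r_{i-1}).
\end{equation}
Here $r_a=r_b=0$, and $r_t$ ranges over $[0,\infty)$ in the continuous case and over $[0,\infty)\cap(\mathbb Z-U_t)$ in the discrete case.
\end{proposition}

\subsection{Monotone Functions}

If $f$ is increasing, the exponential factor in \eqref{eq:tilt} penalizes high paths. We compare $R$ with a path generated without this factor. A \emph{cyclic resample} $y^*$ is drawn from $\hat u$ alone, independently on each block $B$ of length $m$:
\begin{enumerate}[label=(\arabic*)]
\item Draw $z_1,\ldots,z_m$ as i.i.d.\ members of the family, conditioned to have average $\hat u_B$. This law does not depend on their common parameter.
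\item Choose $t_0$ uniformly among the minimizers of the bridge $Z_t=\sum_{i\le t}(z_i-\hat u_B)$, $0\le t<m$.
\item Fill the block with $(z_{t_0+1},\ldots,z_m,z_1,\ldots,z_{t_0})$.
\end{enumerate}
Step (1) is a recentered normal sample for Gaussian data, a random permutation for binary data, and a uniform multinomial draw for Poisson data. The rotation makes the bridge non-negative, so that $\hat u(y^*)=\hat u(y)$. We write $\bbP^*$ and $\bbE^*$ for resampling given $\hat u$, and $R^*$ for the residual path of $y^*$.

\begin{theorem}\label{thm:dom}
Under Assumption~\ref{ass}, the following hold almost surely, for every $n$.
\begin{enumerate}
\item For any $f$, any block $B$ on which $f$ is increasing, and any bounded coordinatewise increasing measurable function $\varphi$,
\[
\bbE_f\{\varphi(R^B)\mid\hat u\}\le\bbE^*\varphi(R^{*B}).
\]
\item If $f$ is increasing, then for any residual-increasing statistic $S$ and all $x$,
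\[
\bbP_f\{S(y)\ge x\mid\hat u\}\le\bbP^*\{S(y^*)\ge x\}.
\]
\item In the continuous case, equality holds in (ii) when $f$ is constant.
\end{enumerate}
\end{theorem}

By (iii), in the continuous case no smaller critical value is valid conditionally on $\hat u$.

\section{Test of Monotonicity}\label{sec:test}

\subsection{Related Work}

\citet{durot} used the gap as a test statistic and calibrated it at a constant mean. The local tests of \citet{hall}, \citet{ds} and \citet{akakpo} are also calibrated there. They can adapt to the scale of a violation, but their thresholds do not adapt to the null function. \citet{chet}, \citet{beare} and \citet{fang} constructed critical values that do adapt to it. These use tuning sequences, and their validity is asymptotic.

Exact conditional calibration is known for particular statistics in Gaussian models. \citet{wollan} compared the likelihood ratio statistic with a chi-squared law whose degrees of freedom depend on the number of blocks. \citet{almohamad} and \citet{cox} proved the validity of this approach for polyhedral hypotheses, and \citet{arp} gave a conditional test for the largest standardized constraint. Theorem~\ref{thm:dom} concerns the whole residual path and does not need normality.

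The closest precedent for our reference law is \citet{hartigan}, who tested for an antimode of a density by comparing the data on a flat stretch of a monotone fit with a uniform empirical excursion. We do not claim that idea. For a constant mean, the decomposition into independent excursions is classical \citep{groeneboom,abramson}, and the rotation is the transformation of \citet{vervaat}. Stochastic ordering of tilted paths above a wall is a familiar tool in statistical mechanics; see, e.g., \citet{caputo}. Our contributions are the pathwise comparison over the entire composite null in regression, and the local optimality of the resulting test.

\subsection{Test by Cyclic Resampling}

\begin{algorithm}[ht]
\caption{Conditional test that $f$ is increasing}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A residual-increasing statistic $S$ and a number $M$ of resamples.
\STATE Compute the isotonic fit $\hat u$ and its blocks.
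\STATE Draw independent cyclic resamples $y^{*1},\ldots,y^{*M}$.
\STATE Return $p=\big(1+\#\{j:S(y^{*j})\ge S(y)\}\big)/(M+1)$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:level}
Suppose Assumption~\ref{ass} holds, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item If $f$ is increasing, then $\bbP_f(p\le\alpha\mid\hat u)\le\alpha$. This holds for every $M$, and for the ideal value $p=\bbP^*\{S(y^*)\ge S(y)\}$.
\item Let $f$ be arbitrary. Apply the procedure of \citet{bh} at level $\alpha$ to the block values $p_B=\bbP^*(\max R^{*B}\ge\max R^B)$, with $p_B=1$ if $|B|=1$. Call a selected block a false discovery if $f$ is increasing on it. Then the false discovery rate is at most $\alpha$.
\end{enumerate}
\end{corollary}

Since (i) is conditional, it remains true after a screening step based on $\hat u$, such as keeping only the genes whose fitted trend is large.

For $S=T$ the rotation can be skipped, because $\max R^{*B}$ is the range of the bridge $Z$. For Gaussian data with variance $\sigma^2$, this bridge is a Brownian bridge observed at integer times. The ideal $p$-value is then at most
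\[
1-\prod_B\mathcal K\Big(\frac{T(y)}{\sigma\sqrt{|B|}}\Big),\qquad
\mathcal K(x)=1-2\sum_{j\ge1}(4j^2x^2-1)e^{-2j^2x^2},
\]
where $\mathcal K$ is Kuiper's distribution function and $\mathcal K(0)=0$. This bound is a valid $p$-value that needs one isotonic fit and no simulation.

\subsection{Unknown Noise}

Three reductions preserve finite-sample validity when $h$ is unknown.
\begin{itemize}
\item \emph{Gaussian noise with unknown variance.} Take $n$ even and pair the observations, as in \citet{akakpo}. Put $y_i'=(y_{2i-1}+y_{2i})/\sqrt2$ and $\hat\sigma^2=n^{-1}\sum_i(y_{2i}-y_{2i-1})^2$. Then $\hat\sigma^2/\sigma^2$ is independent of $y'$ and stochastically larger than $Q\sim\chi^2_{n/2}/(n/2)$. We may therefore compare $T(y')/\hat\sigma$ with $T^*/\sqrt Q$, where $T^*$ is the gap of a unit-variance cyclic resample of $y'$, independent of $Q$.
\item \emph{Bounded responses with arbitrary, unequal laws.} If $y_i\in[0,1]$ and the $\xi_i$ are independent uniform variables, then $1\{y_i>\xi_i\}$ is Bernoulli with mean $f_i$. The binary test applies, and its level extends to means equal to $0$ or $1$ by continuity.
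\item \emph{I.i.d.\ additive errors with any law.} For i.i.d.\ thresholds $\xi_i$ from any fixed law, the mean of $1\{y_i>\xi_i\}$ is increasing whenever $f$ is.
\end{itemize}

\subsection{Piecewise Monotone Hypotheses}

Fix a pattern $s\in\{+,-\}^k$. Let $\cM_s$ be the set of vectors for which there are cuts $0=\tau_0\le\cdots\le\tau_k=n$ such that the vector is monotone in direction $s_j$ on each segment $(\tau_{j-1},\tau_j]$. Thus $s=(+)$ means increasing and $s=(+,-)$ means unimodal.

For given cuts $\tau$, fit and resample the segments separately, working with $-y$ on the decreasing ones. Let $T_\tau$ be the largest of their gaps, and put
\begin{equation}\label{eq:ps}
p_\tau=\bbP^*\{T_\tau(y^*)\ge T_\tau(y)\},\qquad p_s=\max_\tau p_\tau .
\end{equation}
If $f\in\cM_s$, Theorem~\ref{thm:dom} applies to each of the independent segments given by the true cuts. Hence $\bbP_f(p_s\le\alpha)\le\alpha$. For $s=(+)$, this is the ideal version of Algorithm~\ref{alg} with $S=T$.

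\section{Power of the Test}\label{sec:power}

\subsection{Local Minimax Optimality}

Conditioning could discard useful information. To measure the loss, we use a local minimax criterion in the spirit of \citet{wei}. Define
\[
\|z\|_*=\max_{I\text{ interval}}|z(I)|,\qquad \Delta(f)=\min_{g\in\cM_s}\|f-g\|_* .
\]
Two facts connect this distance with the gap. First, $|L_{a,t,b}(z)|\le\|z\|_*$, while $L_{a,t,b}\le0$ on increasing vectors. Second, the partial sums of $f$ and of its segmentwise fit differ by at most $T_\tau(f)$. Therefore
\begin{equation}\label{eq:dist}
\tfrac12\Delta(f)\le\min_\tau T_\tau(f)\le\Delta(f).
\end{equation}
For $g\in\cM_s$, the alternatives \emph{around $g$} are
\[
\cA(g,\rho)=\{f:\ \Delta(f)\ge\rho,\ \|f-g\|_*\le2\Delta(f)\}.
\]
No smoothness is imposed. Every $f\notin\cM_s$ lies in $\cA(g,\Delta(f))$ when $g$ is its segmentwise fit at the best cuts.

Let $\kappa(I)=\min_c\sum_{i\in I}|g_i-c|$, and call the interval $I$ \emph{$\rho$-flat} if $\kappa(I)\le\rho$. We consider three models, each with its own measure of the noise on $I$:
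\[
v_\rho(I)=\begin{cases}
\sigma^2|I| & \text{Gaussian responses with variance }\sigma^2,\\
|I| & \text{binary responses},\\
g(I)+\rho & \text{Poisson or multinomial counts, with }g\ge0 .
\end{cases}
\]
Multinomial counts are resampled as Poisson counts; see Section~\ref{sec:app}. Define
\[
\Psi_g(\rho)=\max_{\mathcal I}\sum_{I\in\mathcal I}\exp\Big\{-\frac{\rho^2}{v_\rho(I)}\Big\},\qquad
\rho_\alpha(g)=\sup\{\rho>0:\Psi_g(\rho)>\alpha\},
\]
where $\mathcal I$ ranges over families of disjoint $\rho$-flat intervals. In words, $\Psi_g(\rho)$ counts the places where a violation of size $\rho$ could hide, weighted by the chance that noise produces one there. We always have $0<\rho_\alpha(g)<\infty$.

\begin{theorem}\label{thm:power}
There are constants $c_k,C_k>0$, depending only on $k$, such that the following hold for all $n$, all $\alpha\in(0,1/4]$ and all $g\in\cM_s$.
\begin{enumerate}
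\item In each of the three models, $\bbP_f(p_s\le\alpha)\ge1-\alpha$ for every mean vector $f\in\cA(g,C_k\rho_\alpha(g))$.
\item In the Gaussian model, suppose $\rho_\alpha(g)\ge C_k\sigma\sqrt{\log(n/\alpha)}$. Then every test whose rejection probability at the single point $g$ is at most $\alpha$ has power at most $1/2$ at some $f\in\cA(g,c_k\rho_\alpha(g))$.
\end{enumerate}
\end{theorem}

The tests in (ii) may depend on $g$ and need not be valid anywhere else. The test in (i) does not use $g$ and is valid on all of $\cM_s$.

The condition in (ii) excludes only radii of the order of the largest single error. For example, fix $\sigma$ and $\alpha$ and let $g$ have total variation at most $V$. For each $\ell\le n$, some interval of length $\ell$ has $\kappa\le2V\ell^2/n$. Taking $\rho=\sigma\sqrt\ell$ and using $e^{-1}>\alpha$ gives $\rho_\alpha(g)\gtrsim n^{1/3}$.

\subsection{Rate Comparisons}

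\begin{proposition}\label{prop:rates}
Consider the Gaussian model with $\sigma$ and $\alpha\le1/4$ fixed, and let $g_i=\phi(i/n)$.
\begin{enumerate}
\item If $\phi$ is constant on a subinterval of $[0,1]$, then $\rho_\alpha(g)\asymp n^{1/2}$. If $\phi'\asymp1$, then $\rho_\alpha(g)\asymp n^{1/3}(\log n)^{2/3}$. If $|\phi'(x)|\asymp\prod_j|x-x_j|^{\beta_j-1}$ for finitely many distinct $x_j\in[0,1]$ and $\beta_j>1$, then $\rho_\alpha(g)\asymp n^{\beta/(2\beta+1)}$, where $\beta=\max_j\beta_j$.
\item Let $s=(+)$, $\phi(x)=x$ and $\rho_n\ge1$. If $\rho_n=o(n^{1/2})$, any level-$\alpha$ test that compares $T$ with a non-random critical value has minimal power $o(1)$ over $\cA(g,\rho_n)$. If $\rho_n=o(n^{2/3})$, the conditional likelihood ratio test has minimal power at most $\alpha+o(1)$ there.
\end{enumerate}
\end{proposition}

The second rate in (i) is the one familiar from \citet{kw}, and it appears here as a limit for all tests. A stationary point of inflection, as in the example $x^3$ of \citet{wang}, gives $n^{3/7}$.

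\subsection{Narrow Violations}

A global gap can overlook a narrow dip inside a long flat stretch. This is remedied by working in windows. Given a partition $\cW$ into intervals, called windows, fit and resample each window separately. Let $p^{\cW}$ be the $p$-value of the largest gap. Define $\cA^{\cW}$ and $\rho^{\cW}_\alpha$ as above, for the hypothesis that $f$ increases on each window, using only intervals that lie inside a window.

Let $\ell_j=2^{\lceil\log_2n\rceil-j}$ for the integers $j\ge0$ with $\ell_j\ge2$. Scale $j$ has two partitions, cut at the even and at the odd multiples of $\ell_j/2$. The \emph{multiscale test} rejects if $p^{\cW}\le\alpha/\{4(j+1)^2\}$ for some $j$ and some partition $\cW$ at scale $j$.

\begin{corollary}\label{cor:multi}
Consider the Gaussian model with $\alpha\le1/4$. For every $\cW$, Theorem~\ref{thm:power} holds for $p^{\cW}$, $\cA^{\cW}$ and $\rho_\alpha^{\cW}$, with the constants $c_1,C_1$. The multiscale test has level $\alpha$. For a universal $C$, its power is at least $1-\alpha$ in both of the following cases:
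\begin{enumerate}
\item $f\in\cA^{\cW}\big(g,C\log(j+2)\rho^{\cW}_\alpha(g)\big)$ for an increasing $g$ and a partition $\cW$ at scale $j$;
\item the average of $f$ drops by at least $C\sigma\sqrt{\ell^{-1}\log\{n/(\ell\alpha)\}}$ between two adjacent intervals of length $\ell$.
\end{enumerate}
\end{corollary}

Part (ii) is the usual detection rate of multiscale tests \citep{ds}. That rate is thus retained, and local optimality is added at every scale up to a factor $\log(j+2)$.

\section{Application: Unimodality of a Density}\label{sec:app}

Bin an i.i.d.\ sample from a density on $[0,1]$ into $n$ equal bins, as fine as desired. The counts have the law of independent Poisson variables conditioned on their total. The total is a function of the fit, so Proposition~\ref{prop:law} and Theorem~\ref{thm:dom} hold unchanged. The level guarantee extends to bins of probability zero by continuity.

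A unimodal density has unimodal bin probabilities, because the bin containing the mode has at least the smaller of its two neighbours' probabilities. Hence $p_{(+,-)}$ is a finite-sample $p$-value for unimodality. It is based on a close relative of the dip statistic of \citet{dip}.

\citet{ch98} calibrated the dip asymptotically for a regular mode, and \citet{ch99} for a mode with a shoulder. They report that the first calibration tends to be anticonservative when there is a shoulder, and that the second is generally conservative when there is none. Our test requires no such choice.

Take as many bins as observations, and a unimodal density $\phi$ as in the last case of Proposition~\ref{prop:rates}(i). Its expected counts satisfy $\rho_\alpha(g)=O(n^{\beta/(2\beta+1)})$; see Appendix~\ref{app:rates}. By Theorem~\ref{thm:power}(i), around $\phi$ the test detects Kolmogorov distances of order $n^{-3/5}$ for a regular mode and $n^{-4/7}$ for a shoulder. It remains valid for every unimodal density.

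\section{Discussions}\label{sec:disc}

The increasing component of a decomposition can calibrate a test of monotonicity exactly if it is conditioned on. Doing so costs only a constant factor in local separation. Several limitations remain.
\begin{itemize}
\item The constants in Theorem~\ref{thm:power} are far from optimized, and we report no numerical study. The lower bound is proved for Gaussian noise, and optimality refers to $\|\cdot\|_*$ and its windowed versions.
\item Carriers that are not log-concave, and unknown noise laws other than the Gaussian, are handled only by reduction to binary data. This can lose efficiency.
\item The proof of Theorem~\ref{thm:dom} uses a total order and the isotonic fit. It does not cover conditioning on a cubic spline fit, or partially ordered covariates.
\end{itemize}

\appendix

\section{Proofs of the Basic Propositions}

\subsection{Proposition~\ref{prop:link}}

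\begin{proof}
Adding a constant to $y$ adds half of it to each component, so we may assume $Y_n=0$. Let $\Pi_\uparrow$ and $\Pi_\downarrow$ be the projections onto increasing and decreasing vectors. Optimality in each component gives
\[
(1+\mu)\gamma^u=\Pi_\uparrow\{y+(\mu-1)\gamma^d\},\qquad
(1+\mu)\gamma^d=\Pi_\downarrow\{y+(\mu-1)\gamma^u\}.
\]
This is the fixed-point equation of a contraction with factor $|\mu-1|/(\mu+1)$. Its unique solution is the limit of the iterates started at zero. The projections preserve sums, so both components sum to zero.

(i) The component $\hat\gamma^d$ vanishes if and only if $\Pi_\downarrow(y+\frac{\mu-1}{\mu+1}\hat u)=0$. This says that the partial sums $Y+\frac{\mu-1}{\mu+1}U=R+\frac{2\mu}{1+\mu}U$ are non-positive. Since $U\le0$, the claim follows.

(ii) On partial sums, the projections act as the greatest convex minorant and the least concave majorant. Both preserve pointwise order. For $\mu\ge1$, the partial sums of every iterate, and hence of $\hat\gamma^d$, are therefore increasing in $Y=U+R$. Two decreasing vectors with equal totals and ordered partial sums are ordered by majorization, so their variances are ordered.
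\end{proof}

\subsection{Proposition~\ref{prop:fail}}

\begin{proof}
Let $f$ consist of $K$ constant steps of length $m$. Fix $K$ and let the jumps between steps tend to infinity. The fits of $y$ and of $\lambda\hat u+\varepsilon^*$ eventually split along the steps, so $\tilde p$ converges almost surely to its value when the steps are fitted separately. By a diagonal argument, it suffices to prove the limit for every $\alpha$ in this separated model as $K\to\infty$.

For $\varepsilon\sim N(0,I_m)$ and increasing $u\in\IR^m$, put $G_u(x)=\bbP\{T(\lambda u+\varepsilon)\ge x\}$. By \eqref{eq:gap}, $G_u\le G_0$, with equality for constant $u$. The variance $(t-a)(b-t)/(b-a)$ of $L_{a,t,b}(\varepsilon)$ has its unique maximum at $(0,m/2,m)$. Also $L_{0,m/2,m}(u)<0$ unless $u$ is constant. A union bound over the forms now gives
\[
G_u(x)/G_0(x)\longrightarrow1\{u\text{ is constant}\}\qquad(x\to\infty).
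\]
The fit of $\varepsilon$ is constant with probability $1/m$, because almost surely exactly one rotation of $\varepsilon$ has a non-negative bridge.

For $c>0$ choose $x_K$ with $KG_0(x_K)=c$. Then $\bbP\{T(y)\ge x_K\}\to1-e^{-c}$. Let $\hat u^j$ be the fit on step $j$. The ratios $G_{\hat u^j}(x_K)/G_0(x_K)$ are i.i.d.\ in $[0,1]$ with mean tending to $1/m$. So $\sum_jG_{\hat u^j}(x_K)\to c/m$ in probability, and each term is at most $c/K$. The bootstrap tail at $x_K$ thus tends in probability to $1-e^{-c/m}$. Tails are monotone in $x$, so letting $c$ approach $-m\log(1-\alpha)$ from both sides proves the claim.
\end{proof}

\subsection{Proposition~\ref{prop:law}}

\begin{proof}
Fix a partition into intervals. Let $u_B$ be the averages of $y$ on them, and let $r_t$ be the partial sums of $y_i-u_B$ inside them. The map $y\mapsto((u_B),r)$ is a linear bijection.

The partition is the block partition of $y$ if and only if the $u_B$ increase strictly and $r\ge0$. Necessity is clear. Conversely, under these conditions the polygon through the values of $Y$ at the block ends is convex and lies below $Y$, and every convex minorant lies below this polygon.

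For fixed strictly increasing $(u_B)$, the constraint $r\ge0$ and the joint density both factor over the blocks. Summation by parts gives
\[
\sum_{i\in B}\theta_iy_i=u_B\sum_{i\in B}\theta_i-\sum_{a<t<b}(\theta_{t+1}-\theta_t)r_t ,
\]
which yields \eqref{eq:tilt}. In the discrete case, $y$ is an integer vector exactly when every $U_t+r_t$ is an integer.
\end{proof}

\section{Proof of Theorem~\ref{thm:dom} and Corollary~\ref{cor:level}}

\begin{lemma}[FKG inequality; \citealp{fkg,karlin}]\label{lem:fkg}
Let $q$ be a probability density with respect to a product of $\sigma$-finite measures on subsets of $\IR$. Suppose $q(r\vee r')q(r\wedge r')\ge q(r)q(r')$ for all $r,r'$. Then any two bounded increasing functions have non-negative covariance under $q$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Fix a block of length $m\ge2$, and let $\bbE_0$ denote expectation under $q_B$. This is the law of the bridge $Z$ conditioned to be non-negative.

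We first check the hypothesis of Lemma~\ref{lem:fkg}, one factor at a time. Consider step $i$ of two paths $r,r'$. The increments of $r\vee r'$ and $r\wedge r'$ lie between the increments of $r$ and $r'$, and they have the same sum. By log-concavity, the product of the two values of $h$ does not decrease when we pass from $(r,r')$ to $(r\vee r',r\wedge r')$. Multiplying over $i$ gives the hypothesis.

Let $e(r)$ be the exponential factor in \eqref{eq:tilt}. If $f$ is increasing on $B$, then $e$ is decreasing with values in $(0,1]$. Proposition~\ref{prop:law} and Lemma~\ref{lem:fkg} give
\begin{equation}\label{eq:first}
\bbE_f\{\varphi(R^B)\mid\hat u\}=\frac{\bbE_0(\varphi e)}{\bbE_0e}\le\bbE_0\varphi .
\end{equation}

For a non-negative bridge $r$, let $\nu(r)\ge1$ be its number of zeros, with the two endpoints counted once. A rotation of $Z$ is non-negative exactly when it starts at a minimizer, and its value of $\nu$ is then the number of minimizers. The law of $Z$ is invariant under rotation, so
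\[
\bbE^*\varphi(R^{*B})=m\,\bbE^*\Big[\frac{\varphi(Z)}{\nu(Z)};\,Z\ge0\Big].
\]
Divide this by the same identity for $\varphi=1$. The function $1/\nu$ is increasing on non-negative paths, so Lemma~\ref{lem:fkg} gives
\begin{equation}\label{eq:second}
\bbE^*\varphi(R^{*B})=\frac{\bbE_0(\varphi/\nu)}{\bbE_0(1/\nu)}\ge\bbE_0\varphi .
\end{equation}
This proves (i). For (ii), use conditional independence to replace the paths $R^B$ by $R^{*B}$ one block at a time. For (iii), note that $e=1$ when $f$ is constant, and that $\nu=1$ almost surely in the continuous case. Then \eqref{eq:first} and \eqref{eq:second} are equalities.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
Condition on $\hat u$. The resamples are then independent of $y$, and $p$ is decreasing in $S(y)$. By Theorem~\ref{thm:dom}(ii), replacing $y$ by one further resample can only increase the probability that $p\le\alpha$. After the replacement, this probability is at most $\alpha$, by exchangeability for finite $M$ and by definition for the ideal value.

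For (ii), the set of blocks on which $f$ is increasing is fixed given $\hat u$. The $p_B$ are conditionally independent by Proposition~\ref{prop:law}, and on those blocks they are superuniform by Theorem~\ref{thm:dom}(i). The Benjamini--Hochberg procedure controls the false discovery rate under these conditions.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}

\subsection{Lemmas}

We use two elementary facts. First, $\kappa(I)\ge\sum_j\kappa(I_j)$ for disjoint intervals $I_j\subset I$. Second, $w^{-1}e^{-a/w}$ increases on $(0,a]$, so
\begin{equation}\label{eq:super}
\sum_je^{-a/w_j}\le e^{-a/w}\qquad\text{whenever }\sum_jw_j\le w\le a .
\end{equation}
The \emph{greedy $\rho$-partition} of an interval takes, from left to right, the longest possible $\rho$-flat intervals. The union of two adjacent pieces has $\kappa>\rho$.

\begin{lemma}\label{lem:scale}
Let $\Lambda\ge1$ and $x>\Lambda\rho_\alpha(g)$. Then any disjoint $x$-flat intervals $I_j$ satisfy
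\[
\sum_j\exp\Big\{-\frac{3x^2}{\Lambda v_x(I_j)}\Big\}\le\alpha .
\]
In particular, $\rho_{\alpha^m}(g)\le3m\rho_\alpha(g)$ for $m\ge1$.
\end{lemma}

\begin{proof}
Put $\rho=x/\Lambda$. By superadditivity, the greedy $\rho$-partition of $I_j$ has at most $2\Lambda+1\le3\Lambda$ pieces. Its piece $I_j'$ with the largest $v_\rho$ therefore has $v_x(I_j)\le3\Lambda v_\rho(I_j')$. The sum is thus at most $\sum_j\exp\{-\rho^2/v_\rho(I'_j)\}\le\Psi_g(\rho)\le\alpha$. For the last claim take $\Lambda=3m$ and use $\sum a_j^m\le(\sum a_j)^m$.
\end{proof}

Put $w(I)=\sigma^2|I|$, $|I|$ and $y(I)$ in the Gaussian, binary and count models, respectively. We use the inequality $\bbP(\sup|F_m-F|\ge x)\le2e^{-2mx^2}$ for an empirical distribution function \citep{massart}.

\begin{lemma}\label{lem:ref}
For every block $B$ and $x>0$, we have $\bbP^*(\max R^{*B}\ge x)\le4\exp\{-x^2/(4w(B))\}$.
\end{lemma}

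\begin{proof}
The event implies $\max_t|Z_t|\ge x/2$. In the Gaussian and count models this has probability at most $2\exp\{-x^2/(2w(B))\}$, by the reflection bound for the Brownian bridge and by Massart's inequality.

In the binary model let $m=|B|$. For $t\le m/2$, the process $mZ_t/(m-t)$ is a martingale whose increments have conditional range at most $2$. Hoeffding's maximal inequality bounds the probability on this half by $2e^{-x^2/(4m)}$. The other half follows by time reversal.
\end{proof}

\begin{lemma}\label{lem:zig}
Let $I$ be an $\eta$-flat interval of length $4k\ell$. Let $\psi$ take the values $\eta/\ell$ and $-\eta/\ell$ alternately on the $4k$ consecutive runs of length $\ell$ in $I$, and vanish elsewhere. Then $g+\psi\in\cA(g,\eta/2)$, $\|\psi\|_*=\eta$ and $\|\psi\|_2^2=4k\eta^2/\ell$.
\end{lemma}

\begin{proof}
The two norms are immediate. Let $g'\in\cM_s$, and divide the runs into $k$ groups of four consecutive runs. There are only $k-1$ cuts, so $g'$ is monotone on one group. Suppose it is increasing there; the other case is symmetric.

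Choose adjacent runs $J_1,J_2$ in that group, in this order, with $\psi>0$ on $J_1$. Then $\psi(J_1)-\psi(J_2)=2\eta$, $g(J_1)-g(J_2)\ge-\eta$ and $g'(J_1)\le g'(J_2)$. Hence $\|g+\psi-g'\|_*\ge\eta/2$.
\end{proof}

\subsection{(i)}

\begin{proof}
Put $\zeta=1/(192k)$, $\delta=\zeta^2/48$ and $\Lambda=3/\delta$, and take $C_k>\Lambda$. Write $\Delta=\Delta(f)$. We call the pieces $I_j$ of the greedy $\Delta$-partition of $(0,n]$ \emph{cells}. Put $v_j=v_\Delta(I_j)$ and $b_j=\delta\Delta^2/v_j$. Lemma~\ref{lem:scale} gives $\sum_je^{-b_j}\le\alpha\le1/4$. Consequently
\begin{equation}\label{eq:budget}
b_j\ge1\quad\text{for all }j,\qquad \sum_j4e^{-2b_j}\le\alpha .
\end{equation}

\emph{Step 1: the noise is small on every cell.} Let $E$ be the event that $|(y-f)(J)|\le\zeta\Delta$ for every interval $J$ contained in a cell. We claim that its failure probability on $I_j$ is at most
\[
4\exp\{-\zeta^2\Delta^2/(24v_j)\}=4e^{-2b_j}.
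\]
For Gaussian and binary data, apply the sub-Gaussian maximal inequality at level $\zeta\Delta/2$ to the partial sums on the cell.

For counts, $f(I_j)\le g(I_j)+2\Delta\le2v_j$. By Bernstein's inequality, $|(y-f)(I_j)|\le\zeta\Delta/2$ except with probability $2\exp\{-\zeta^2\Delta^2/(18v_j)\}$, and then $y(I_j)\le3v_j$. Given $y(I_j)$, the counts in the cell are multinomial. By Massart's inequality, all $y(J)$ with $J\subset I_j$ are within $\zeta\Delta/2$ of their conditional means, except with probability $2\exp\{-\zeta^2\Delta^2/(24v_j)\}$. These conditional means are within $\zeta\Delta/2$ of $f(J)$, which proves the claim.

Thus $\bbP_f(E)\ge1-\alpha$, and on $E$ we have $w(I_j)\le3v_j$ in all three models. We now work on $E$, fix arbitrary cuts $\tau$, and show that $p_\tau\le\alpha$.

\emph{Step 2: a block meets few cells.} Let $z$ be either $y$ or $f$. Let $B$ be a block of the segmentwise fit of $z$, and let $N(B)$ be the number of cells that it meets. We claim that
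\begin{equation}\label{eq:few}
N(B)\le96kx/\Delta\qquad\text{whenever }x\ge\max\{T_\tau(z),\Delta/4\}.
\end{equation}
The block contains at least $(N(B)-3)/2$ disjoint pairs of adjacent cells, so $\kappa(B)\ge\Delta(N(B)-3)/2$. Let $c$ be the average of $z$ on $B$. Every interval $J\subset B$ satisfies $|z(J)-c|J||\le x$, and hence
\[
\big|g(J)-c|J|\big|\le x+2\Delta+\zeta\Delta N(B).
\]
Since $g\in\cM_s$, the block splits into at most $2k$ intervals on which $g_i-c$ does not change sign. Therefore
\[
\tfrac12\Delta(N(B)-3)\le\kappa(B)\le2k\{x+2\Delta+\zeta\Delta N(B)\}.
\]
As $8k\zeta\le1$, this gives $N(B)\le6+16k+8kx/\Delta$. Then \eqref{eq:few} follows from $x\ge\Delta/4$.

\emph{Step 3: the observed gap is large.} By \eqref{eq:dist}, $H=T_\tau(f)\ge\Delta/2$. Let it be attained at $t$ in the block $B=(a,b]$ of the fit of $f$. By symmetry, suppose that $B$ lies in an increasing segment, so that $L_{a,t,b}(f)=H$. By \eqref{eq:few},
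\[
|L_{a,t,b}(y-f)|\le\zeta\Delta N(B)\le96k\zeta H=H/2 .
\]
Hence $T:=T_\tau(y)\ge H/2\ge\Delta/4$.

\emph{Step 4: the resampled gap is small.} By \eqref{eq:few}, each block of $y$ meets at most $\bar N=96kT/\Delta$ cells. Assign it to the cell with the largest $v_j$ among them. The blocks contained in $I_j$ have total weight $w$ at most $3v_j$. At most two other blocks are assigned to $I_j$, each of weight at most $3\bar Nv_j$. The total weight assigned to $I_j$ is thus at most $9\bar Nv_j$. Moreover,
\[
\frac{T^2/4}{9\bar Nv_j}=\frac{T\Delta}{3456\,kv_j}\ge\frac{\Delta^2}{13824\,kv_j}\ge2b_j\ge1 .
\]
Lemma~\ref{lem:ref}, \eqref{eq:super} and \eqref{eq:budget} now give
\[
p_\tau\le\sum_B4\exp\Big\{-\frac{T^2}{4w(B)}\Big\}\le\sum_j4e^{-2b_j}\le\alpha .
\]
The event $E$ does not depend on $\tau$, so $p_s\le\alpha$ on $E$.
\end{proof}

\subsection{(ii)}

\begin{proof}
Rescale so that $\sigma=1$, and put $q=1024k^2$. Choose $\rho\ge\rho_\alpha(g)/2$ and disjoint $\rho$-flat intervals whose weights $a_I=e^{-\rho^2/|I|}$ sum to more than $\alpha$. Intervals shorter than $4kq$ contribute at most $ne^{-\rho^2/(4kq)}$, which is at most $\alpha/2$ if $C_k$ is large. Discard them. The remaining weights have sum $W\ge\alpha/2$.

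For each remaining $I$, let $\ell=\lfloor|I|/(4kq)\rfloor\ge|I|/(8kq)$. Then $I$ contains $q$ disjoint intervals of length $4k\ell$, and one of them is $(\rho/q)$-flat. Lemma~\ref{lem:zig} gives $\psi_I$ supported in $I$ with
\[
g+\psi_I\in\cA\big(g,\rho/(2q)\big),\qquad
\|\psi_I\|_2^2\le\frac{32k^2\rho^2}{q|I|}=\frac{\rho^2}{32|I|}.
\]
Mix these alternatives with probabilities $a_I/W$. The supports are disjoint and $e^{x/32}-1\le e^x/32$ for $x\ge0$. So the chi-squared divergence of the mixture from $\bbP_g$ is
\[
\chi^2=\sum_I\frac{a_I^2}{W^2}\big(e^{\|\psi_I\|_2^2}-1\big)\le\frac1{32W}\le\frac1{16\alpha}.
\]
By the Cauchy--Schwarz inequality, a test with rejection probability at most $\alpha$ at $g$ has average power at most $\alpha+\sqrt{\alpha\chi^2}\le1/2$. Take $c_k=1/(4q)$.
\end{proof}

\subsection{Corollary~\ref{cor:multi}}

\begin{proof}
With windows, form the cells separately in each window. Every interval in the two proofs above then lies inside one window, where $g$ is increasing. So both proofs apply with $k=1$. The level of the multiscale test follows from $\sum_{j\ge0}2/\{4(j+1)^2\}<1$. For (i), apply Theorem~\ref{thm:power}(i) at level $\alpha/\{4(j+1)^2\}$ and use the last claim of Lemma~\ref{lem:scale}.

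For (ii), choose $j$ with $4\ell\le\ell_j<8\ell$, or $j=0$ if there is none. The two intervals lie in one window of some partition $\cW$ at this scale. It has at most $2^j+1$ windows, each of length at most $8\ell$, and $2^j\le n/\ell$. Let $T$ be its largest gap. Lemma~\ref{lem:ref} and \eqref{eq:super} give
\[
p^{\cW}\le4(2^j+1)\exp\{-T^2/(32\sigma^2\ell)\},
\]
the bound being trivial if $T^2<32\sigma^2\ell$. If the drop is $d$, then by \eqref{eq:gap} $T$ is at least a normal variable with mean $\ell d/2$ and variance $\sigma^2\ell/2$. The claim follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:rates}}\label{app:rates}

We take $\sigma=1$. Constants $c,C$ may depend on $\phi$ and $\alpha$.

\subsection{(i)}

\begin{proof}
Suppose that every $\rho$-flat interval containing $i$ has length at most $m_i$. Spread each term of $\Psi_g$ evenly over its interval and use $xe^{-x}\le e^{-x/2}$. This gives
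\begin{equation}\label{eq:psi}
\Psi_g(\rho)\le\rho^{-2}\sum_{i=1}^n\exp\{-\rho^2/(2m_i)\}.
\end{equation}
In the other direction, a single $\sqrt\ell$-flat interval of length $\ell$ gives $\rho_\alpha(g)\ge\sqrt\ell$. With $m_i=n$, these two facts settle the first case.

If $\phi'\asymp1$, then $\kappa(I)\asymp|I|^2/n$ for $|I|\ge2$. For $\rho\ge1$ we may take $m_i=C\sqrt{n\rho}$, and \eqref{eq:psi} gives the upper bound. For the lower bound, let $\rho$ be a small multiple of $n^{1/3}(\log n)^{2/3}$ and tile with intervals of length $\lfloor c\sqrt{n\rho}\rfloor$. There are $n^{1/3-o(1)}$ of them and each contributes at least $n^{-1/4}$, so $\Psi_g(\rho)\to\infty$.

In the last case put $m=n^{2\beta/(2\beta+1)}$ and $d_i=\min_j|i-nx_j|$. Let $I\ni i$ have length $\ell$ larger than a constant. It contains a subinterval of length at least $c\ell$ whose distance from every $nx_j$ is at least $c(\ell+d_i)$. Hence
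\[
\kappa(I)\ge c\,\ell^2(\ell+d_i)^{\beta-1}n^{-\beta}.
\]
For $\rho=K\sqrt m$ with $K\ge1$, we may therefore take $m_i=C\sqrt K\,m(1+d_i/m)^{-(\beta-1)/2}$. Then \eqref{eq:psi} gives
\[
\Psi_g(\rho)\le C\sum_{j\ge1}\exp\{-cK^{3/2}j^{(\beta-1)/2}\},
\]
which is below $\alpha$ for all large $K$. Conversely, an interval of length $\ell=\lfloor cm\rfloor$ at a point of order $\beta$ has $\kappa\le C\ell^{\beta+1}n^{-\beta}\le\sqrt\ell$ when $c$ is small.
\end{proof}

For the expected counts $g_i=n\int_{(i-1)/n}^{i/n}\phi$ of Section~\ref{sec:app}, the same lower bound on $\kappa$ holds, and $v_\rho(I)\le C|I|+\rho$. Each term of $\Psi_g$ is then at most $e^{-\rho^2/(2C|I|)}+e^{-\rho/2}$, so the upper bound carries over.

\subsection{(ii)}

\begin{proof}
Lemma~\ref{lem:zig}, applied on a $2\rho_n$-flat interval of length $\asymp\sqrt{n\rho_n}$, gives $f=g+\psi\in\cA(g,\rho_n)$ with $\|\psi\|_*=2\rho_n$ and $\|\psi\|_2^2\le C\rho_n^{3/2}n^{-1/2}$. Write $y=f+\varepsilon$.

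Under a constant mean, $T\ge L_{0,\lfloor n/2\rfloor,n}(\varepsilon)$. A valid non-random critical value is therefore at least $c\sqrt n$. With $d=\min(t-a,b-t)$, the variable $L_{a,t,b}(g+\varepsilon)$ has mean at most $-d^2/(2n)$ and variance at most $d$. A union bound gives $T(g+\varepsilon)=O_P\{n^{1/3}(\log n)^{2/3}\}$. Hence $T(y)\le T(g+\varepsilon)+2\rho_n=o_P(\sqrt n)$ when $\rho_n=o(\sqrt n)$.

The conditional likelihood ratio test rejects when $\|y-\hat u\|_2^2$ exceeds the $1-\alpha$ quantile of $\chi^2_{n-D}$, where $D$ is the number of blocks. If $\rho_n=o(n^{2/3})$, then
\[
\|y-\hat u\|_2^2\le\|\varepsilon+\psi\|_2^2=\|\varepsilon\|_2^2+o_P(\sqrt n).
\]
The vector $f$ is increasing, with range at most one, on each of at most six intervals, and $D$ is at most the total number of blocks of their separate fits. For an increasing mean with bounded range, the expected number of blocks is $O(n^{1/3})$ \citep{meyer}. So $D=o_P(\sqrt n)$, and the rejection probability is at most $\alpha+o(1)$.
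\end{proof}

\end{document}
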